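\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LWE}{\mathrm{LWE}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{1-bit Matrix Completion:\\ Cryptographic Limits of Model-Free Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1-bit matrix completion, one predicts the signs of an $m\times m$ matrix of rank $r$ from noisy observations of a few of them. Under a margin assumption, empirical risk minimization needs about $rm$ observations and no model for the noise. The tractable methods with a comparable rate assume more, for example a suitable link function, or that the matrix of signs itself has low rank. We prove that some such restriction is unavoidable, even when the sampling is uniform and the estimator may return any matrix. Under the standard learning with errors assumption, for every $\delta>0$, no polynomial-time estimator reaches excess risk $\epsilon$ from $\mathrm{poly}(r,1/\epsilon)\,m^{2-\delta}$ observations, even if each sign is flipped with probability at most $1\%$.

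A subexponential form of the assumption gives more. There are matrices of rank $m^{o(1)}$, with a constant margin and a Bayes risk below $1\%$, on which a polynomial-time estimator that has seen every entry but one mispredicts the last with probability at least $49\%$. This also excludes oracle inequalities with any fixed leading constant.
\end{abstract}

\section{Introduction}

Ratings, votes and clicks come as large binary tables in which most entries are missing. The usual structural hypothesis is that the most likely value of entry $(i,j)$ is the sign of $M_{ij}$, for an $m\times m$ matrix $M$ of small rank $r$. Such a matrix has about $rm$ degrees of freedom. With real-valued observations, a convex program recovers an incoherent matrix from nearly that many entries~\cite{CT}, and one hopes for the same with signs.

A first line of work achieves this in a generalized linear model. The observation equals $+1$ with probability $f(M_{ij})$, the link $f$ is known and gives a concave log-likelihood, and the entries of $M$ are bounded~\cite{CZ,DPBW,KLMS}. Cottet and Alquier~\cite{CA} objected that the link is not known in practice, and treated the question as a classification problem. Statistically, nothing is lost. Write $R$ for the misclassification risk and $\overline R$ for the Bayes risk. If each sign is flipped with probability at most $(1-h)/2$, empirical risk minimization over matrices of rank $r$ satisfies, with $n$ observations,
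\begin{equation}\label{eq:erm}
\E R(\widehat M)-\overline R\le C\,\frac{rm\log m}{hn}.
\end{equation}
No efficient way to compute this minimizer is known. Cottet and Alquier used the hinge loss and a variational approximation instead. Their bound is a little more than $2\overline R$, plus a remainder proportional to $\rank(M^B)\,m/n$, where $M^B=\sign(M)$ is the Bayes classifier. Alquier, Cottet and Lecu\'e~\cite{ACL} later obtained leading constant $1$ with a convex program, under nearly uniform sampling.

These guarantees involve the rank of the matrix of \emph{signs}, which can be far larger than $r$. The matrix $M_{ij}=i-j+\frac12$ has rank $2$, and its sign matrix has rank $m$. The signs of Gaussian low-rank matrices, used as ``type B'' examples in~\cite{CA}, are not covered either. So the question behind the model-free approach remained open: can a tractable estimator achieve a bound like~\eqref{eq:erm}, possibly with a worse leading constant and worse exponents?

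We show that it cannot, assuming the hardness of learning with errors (LWE). Theorem~\ref{th:small} treats arbitrarily small noise, and shows that no sample size of the form $\mathrm{poly}(r,1/\epsilon)\,m^{2-\delta}$ is sufficient. Theorem~\ref{th:coin} gives problems of rank $m^{o(1)}$ that are almost perfectly predictable, but on which tractable estimators do little better than a coin. Both hold under uniform sampling, with no restriction on the output.

Earlier hardness results for matrix completion~\cite{CH,HMRW} use worst-case patterns of observations and require an output of low rank. Lower bounds for low-degree polynomials are known for the related problem of graphon estimation~\cite{LG}. The closest results concern halfspaces with bounded, or Massart, noise. Diakonikolas and Kane~\cite{DK} proved a statistical query lower bound, and Diakonikolas, Kane, Manurangsi and Ren~\cite{DKMR} derived hardness from subexponential LWE. In both, the law of the examples depends on the unknown halfspace. This is an obstacle here, because every column of a matrix is an example for all the rows at once. For a fixed law of the examples, the results we know either are statistical query bounds~\cite{DKKTZ} or allow arbitrary label noise~\cite{DKR,Tiegel}.

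Our task is therefore to produce, from LWE samples, \emph{exactly uniform} examples whose labels satisfy the margin assumption \emph{at every point}. We borrow three ideas: writing a union of intervals as the sign of a polynomial and giving the tails the majority label~\cite{Daniely,DK}, rescaling LWE samples to vary their period~\cite{DKMR}, and modulus switching~\cite{BLPRS,BV}. We add two. A hidden random multiplier turns the approximate equation given by an LWE sample into a test of exact equality, with no blurred boundary. The beats between two nearby periods then let us switch off an oscillating regression function without bringing it close to zero.

Section~\ref{sec:not} sets up the problem and the assumption. The lower bounds are stated in Section~\ref{sec:results}, and the algorithms behind them are described in Section~\ref{sec:red}. A discussion follows in Section~\ref{sec:disc}. The proofs are collected in Section~\ref{sec:proofs}.

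\section{Notations}\label{sec:not}

We write $[m]=\{1,\dots,m\}$ and $\Z_q=\Z/q\Z$. For $y$ in $\mathbb R$ or $\mathbb R/\Z$, $\|y\|$ is the distance from $y$ to the nearest integer.

\subsection{The classification problem}

Let $\mathbf P$ be the law of a pair $(X,Y)$, where $X$ is uniform on $[m]^2$ and $Y\in\{-1,+1\}$. Put
\[
\eta(i,j)=\E[Y\mid X=(i,j)],\qquad R(M)=\mathbf P(YM_X\le 0),\qquad \overline R=\inf_M R(M).
\]

\begin{definition}
The class $\mathcal P(m,r,h)$ consists of the laws $\mathbf P$ for which some real matrix $M$ of rank at most $r$ satisfies $\sign(M_{ij})\,\eta(i,j)\ge h$ for all $i,j$.
\end{definition}

These laws satisfy the margin assumption of~\cite{CA} with constant $1/h$. Unless stated otherwise, the sample $(X_1,Y_1),\dots,(X_n,Y_n)$ is i.i.d.\ from $\mathbf P$, so an entry may be observed several times with independent labels. We also consider sampling \emph{without replacement}, where the $n<m^2$ positions are distinct. In that case $R^{\rm out}(M)$ denotes the probability of error on a uniformly chosen unobserved entry.

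An \emph{efficient estimator} is a randomized algorithm that maps the sample to a matrix $\widehat M$ in time polynomial in $m+n$. It may know $r$ and $h$, and $\widehat M$ may have any rank.

\subsection{Known upper bounds}\label{sec:upper}

Two consequences of known results serve as benchmarks. Matrices of rank $r$ have at most $(16em/r)^{2rm}$ sign patterns~\cite{SAJ}. With the fast rates of~\cite{MN}, this gives~\eqref{eq:erm}.

For a tractable estimator, note that the rows of $M^B$ form a class of VC dimension at most $r$. By~\cite{Haussler}, changing a fraction $\epsilon$ of each row leaves at most $(C/\epsilon)^r$ distinct rows. The resulting sign matrix has max-norm at most $(C/\epsilon)^{r/2}$. Minimizing the hinge loss over this max-norm ball~\cite{SS,Zhang} therefore gives excess risk $O(\epsilon)$ from
\begin{equation}\label{eq:hinge}
n=(C/\epsilon)^{r+2}\,m
\end{equation}
observations. This is linear in $m$ but exponential in $r$.

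\subsection{Learning with errors}

Let $d$ be a dimension, $q$ an odd modulus, and $B=d^3$. Let $\chi$ be the law on $\{-B,\dots,B\}$ with weights proportional to $\exp(-\pi e^2/d^4)$. The \emph{real oracle} holds a secret $s$, drawn once and uniformly from $\{-1,+1\}^d$. Each call returns a fresh pair
\[
(a,b),\qquad a\text{ uniform on }\Z_q^d,\qquad b=\langle a,s\rangle+e \bmod q,\qquad e\sim\chi .
\]
The \emph{null oracle} returns uniform pairs of $\Z_q^d\times\Z_q$. The advantage of an algorithm is the absolute difference between its probabilities of returning $1$ with the two oracles.

\begin{definition}
Let $\sigma\in[0,1)$. A quantity is \emph{feasible} if it is bounded by a polynomial in $d\exp(d^\sigma)$. Assumption $\LWE_\sigma$ states that, for every polynomially bounded sequence of odd moduli $q(d)$, every algorithm with feasible running time has advantage $d^{-\omega(1)}$. Algorithms may be randomized and may receive advice that depends on $d$.
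\end{definition}

Thus $\LWE_0$ is the usual hardness of LWE in polynomial time. Secrets in $\{-1,+1\}^d$ are as hard as uniform ones, up to a logarithmic loss in the dimension~\cite{BLPRS,Micciancio}. In turn, LWE with any modulus is quantumly as hard as worst-case lattice problems~\cite{PRS,Regev}. The known attacks take time $\exp(d^{1-o(1)})$. These facts support the assumption, and are not used in the proofs.

\section{Lower bounds for efficient estimators}\label{sec:results}

\subsection{Small noise}\label{sec:small}

In the first result, $h$ may be as close to $1$ as desired.

\begin{theo}\label{th:small}
Fix $\delta,h\in(0,1)$ and put $C=8\lceil 1/\delta\rceil+5$. Assume $\LWE_\sigma$ for some $\sigma\in[0,1)$, and let $d=d(m)\le m$ be such that $m$ is feasible. For every efficient estimator, all large $m$ and all $n\le m^{2-\delta}$, there is $\mathbf P\in\mathcal P(m,d^2,h)$ such that
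\[
\E R(\widehat M)-\overline R\ \ge\ d^{-C}-2m^{-\delta}.
\]
\end{theo}

\begin{corollary}\label{co:small}
Fix $\delta,h\in(0,1)$.
\begin{enumerate}
\item Under $\LWE_0$, there are no constants $A,\kappa>0$ for which an efficient estimator satisfies
\[
\E R(\widehat M)-\overline R\le A\,r^A\left(\frac{m^{2-\delta}}{n}\right)^{\kappa}
\]
for all $m,n,r$ and all $\mathbf P\in\mathcal P(m,r,h)$.
\item Under $\LWE_\sigma$ with $\sigma>0$, every efficient estimator with $n\le m^{2-\delta}$ observations has excess risk at least $(\log m)^{-O(1)}$ on some law of rank $(\log m)^{O(1)}$ and margin $h$.
\end{enumerate}
\end{corollary}

In the second case, with $n=m^{2-\delta}$, the bound~\eqref{eq:erm} is $m^{-1+\delta+o(1)}$. In terms of the rank, an efficient estimator needs $\exp(r^{\Omega(1)})$ observations per row to reach accuracy $1/\mathrm{poly}(r)$. So the exponential cost in~\eqref{eq:hinge} is not an artifact of the hinge loss.

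\begin{rmk}
The laws built for Theorem~\ref{th:small} follow a generalized linear model. The matrix $M$ has integer entries with $1\le|M_{ij}|\le d^C$, and the link may be given to the estimator. The link is not monotone. Knowing the model is therefore not enough for tractability.
\end{rmk}

\subsection{Small Bayes risk}\label{sec:coin}

Theorem~\ref{th:small} leaves room for an inequality with a leading constant larger than $1$, like the one in~\cite{CA}. The second result excludes it.

\begin{theo}\label{th:coin}
Assume $\LWE_\sigma$ for some $\sigma\in(\frac12,1)$ and fix $\epsilon\in(0,\frac14)$. There is a rank
\[
r=\exp\left((\log m)^{\frac1{2\sigma}+o(1)}\right)=m^{o(1)}
\]
such that the following holds for every efficient estimator and all large $m$.
\begin{enumerate}
\item If $n=o(m^{3/2})$, there is $\mathbf P\in\mathcal P(m,r,\epsilon/12)$ with
\[
\overline R\le\epsilon\qquad\text{and}\qquad \E R(\widehat M)\ge\tfrac12-\epsilon .
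\]
\item Under sampling without replacement, the same holds for every $n\le m^2-1$, with $R^{\rm out}(\widehat M)$ in place of $R(\widehat M)$.
\end{enumerate}
\end{theo}

On these laws, empirical risk minimization reaches risk $\overline R+o(1)$ from $m^{1+o(1)}$ observations.

\begin{corollary}\label{co:coin}
Assume $\LWE_\sigma$ for some $\sigma>\frac12$. For every $A\ge1$ there is $h>0$ such that, whatever the constants $C,\kappa>0$, no efficient estimator satisfies
\[
\E R(\widehat M)\le A\,\overline R+C\left(\frac{(r\log n)^C\,m}{n}\right)^{\kappa}
\]
for all $m,n,r$ and all $\mathbf P\in\mathcal P(m,r,h)$.
\end{corollary}

\begin{rmk}
Both theorems still hold if the estimator is given the column factor of $M$. Each row is then a halfspace with Massart noise, and the algorithm of~\cite{DGT} reaches risk $\frac12-\frac h2+o(1)$ in the setting of Theorem~\ref{th:coin}, for instance with $n=m^{5/4}$. With this side information, the lower bound $\frac12-12h$ is thus sharp up to the constant $12$.
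\end{rmk}

\section{Reduction}\label{sec:red}

From now on $d$ is large. We treat draws from explicit distributions as exact, since polynomially many bits of precision change the probabilities below by a negligible amount.

\subsection{General algorithm}\label{sec:general}

Let $Q$ be an integer, $N=2Q+1$ and $\mathcal V=\{-Q,\dots,Q\}^d$. A function $\eta:\{-1,+1\}^d\times\mathcal V\to[-1,1]$ defines a \emph{random instance} as follows. Draw $u_1,\dots,u_m\in\{-1,+1\}^d$ and $v_1,\dots,v_m\in\mathcal V$ independently and uniformly, and give entry $(i,j)$ the regression value $\eta(u_i,v_j)$.

\begin{definition}\label{def:sim}
An \emph{$\ell$-simulator} for $\eta$ is a procedure with access to the oracle. On input $l\in[\ell]$, it returns $v\in\mathcal V$ and $l$ labels in $\{-1,+1\}$, such that:
\begin{itemize}
\item[(a)] with the real oracle and any secret $s$, the vector $v$ is uniform, and given $v$ the labels are independent with mean $\eta(s,v)$;
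\item[(b)] with the null oracle, the labels are independent of $v$.
\end{itemize}
We require that its expected running time be feasible, and that a label of mean $\eta(u,v)$ can be drawn in feasible time from any given pair $(u,v)$.
\end{definition}

Algorithm~\ref{alg:main} makes the secret the vector of one row and generates the other rows itself.

\begin{algorithm}[ht]
\caption{Distinguishing the oracles with an estimator}\label{alg:main}
\begin{enumerate}
\item Draw the positions $X_1,\dots,X_n$ and a test position $X_0=(i_0,j_0)$. The latter is uniform on $[m]^2$, or on the unobserved entries when sampling without replacement. Let $l_j$ be the number of occurrences of $(i_0,j)$ among $X_0,\dots,X_n$. If $l_{j_0}>1$ or $\max_j l_j>\ell$, return $0$.
\item For each $j$, run the simulator on input $l_j$ to get $v_j$ and the labels at $(i_0,j)$. If $l_j=0$, draw $v_j$ uniformly.
\item For each $i\ne i_0$, draw $u_i$ uniformly, then draw the labels of row $i$ with means $\eta(u_i,v_j)$.
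\item Compute $\widehat M$ from $(X_1,Y_1),\dots,(X_n,Y_n)$. Return $1$ if $Y_0\widehat M_{X_0}\le0$, and $0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:red}
Assume $\LWE_\sigma$. Suppose that $m$ and $n$ are feasible, and that $\eta$ has an $\ell$-simulator for a polynomially bounded odd modulus. Let $\mu=\E\,\eta(u_1,v_1)$. On average over the random instance, every efficient estimator satisfies
\[
\E R(\widehat M)\ge\frac{1-|\mu|}2-\frac n{m^2}-m\Big(\frac n{m^2}\Big)^{\ell+1}-d^{-\omega(1)} .
\]
Without replacement, $\E R^{\rm out}(\widehat M)\ge\frac{1-|\mu|}2-d^{-\omega(1)}$. Both bounds hold even if the estimator is given $v_1,\dots,v_m$.
\end{proposition}

Our simulators obtain $v$ by the following step. Let $p\ge2$, and let $P$ be the least multiple of $p$ with $P\ge N$. To \emph{lift} a vector $\bar a\in\Z_p^d$, draw $v$ uniformly among the vectors of $\{-Q,\dots,-Q+P-1\}^d$ congruent to $\bar a$. Accept if $v\in\mathcal V$, and otherwise start again with a new oracle call. If $\bar a$ is uniform, the accepted vector is exactly uniform on $\mathcal V$, and the expected number of trials is $(P/N)^d$.

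We always compute $\bar a$ without looking at $b$. Hence the accepted $v$ is independent of $e$ under the real oracle, and of $b$ under the null oracle. Parameters drawn before the first trial are kept throughout. They too are independent of $v$, because $v$ is uniform whatever their values.

\subsection{Simulator for small noise}\label{sec:sim1}

The target is the matrix $M_{ij}=2\langle u_i,v_j\rangle^2-1$, which is negative exactly at orthogonal pairs. We hide these pairs among those that are orthogonal modulo a prime.

Fix $\ell$ and $h$. Put $\rho=(1-h)/4$ and $J=\lceil\ell/\rho\rceil$. Choose distinct primes $p_1,\dots,p_J$ in $[d^4,2d^4]$, and set
\[
q=p_1\cdots p_J,\qquad Q=d\,(2d^4)^\ell,\qquad
g(t)=\rho+(1-\rho)\,\frac{\#\{j\in[J]:\ p_j\mid t\}}{J}.
\]
Let $\nu$ be the law on $\{-1,+1\}$ with $\nu(-1)=\rho$. For each of the $J$ primes $\pi$, put $\alpha_\pi=2B/(\pi-1)$. Since $\alpha_\pi\le3/d\le\rho^\ell$, the measure in step~3 below is a probability measure.

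\begin{algorithm}[ht]
\caption{Simulator for small noise, on input $l\le\ell$}\label{alg:small}
\begin{enumerate}
\item Assign to each of the $l$ labels an independent uniform prime among $p_1,\dots,p_J$. Let $p$ be the product of the distinct primes drawn. Draw $c$ uniformly among the invertible elements of $\Z_p$.
\item Get $(a,b)$ from the oracle and lift $c^{-1}a\bmod p$ to $v$.
\item For each prime $\pi$ assigned to $l_\pi\ge1$ labels, test whether $b$ is congruent modulo $\pi$ to an integer of $[-B,B]$. If so, set all these labels to $-1$. If not, draw them from
\[
\big(\nu^{\otimes l_\pi}-\alpha_\pi\,\delta_{(-1,\dots,-1)}\big)\big/(1-\alpha_\pi).
\]
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:small}
Algorithm~\ref{alg:small} is an $\ell$-simulator for $\eta(u,v)=1-2g(\langle u,v\rangle)$. Its expected running time is polynomial in $d$.
\end{proposition}

\subsection{Simulator for small Bayes risk}\label{sec:sim2}

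Here we take
\[
Q=d^8,\qquad q=N,\qquad \beta=2B/N,\qquad k=\lceil\sqrt d\,\log^2d\rceil,\qquad L=\lfloor\log_2\log d\rfloor .
\]
For an integer $t$ and a real number $\xi\ge0$, write $x_\xi=(1-\xi/k)\,t/N$. We need two subroutines.

\begin{lemma}\label{le:sub}
There are two procedures with the following behavior under the real oracle, conditionally on $s$ and $v$, where $t=\langle s,v\rangle$.
\begin{enumerate}
\item For $\xi\in[0,2^L]$, a \emph{reading at $\xi$} returns $(v,y)$ with $\|y-x_\xi\|\le\beta$.
\item For a set $F$ of at most $d^4$ integers of $[-dQ,dQ]$, a \emph{test for $F$} returns $v$ and a bit. The bit equals $1$ if $t\in F$, and equals $1$ with probability at most $11/d$ otherwise.
\end{enumerate}
In both, $v$ is uniform on $\mathcal V$, and under the null oracle the second output is independent of $v$. Their expected running time is at most $e^{\sqrt d}\,\mathrm{poly}(d)$. Given $(s,v)$, the second output can be drawn from its conditional law in polynomial time.
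\end{lemma}

A reading at $0$ gives an almost noiseless square wave in $x_0$. It has of order $d$ sign changes over the range of $t$, too many to give a low rank. However, $x_0$ is typically of order $\sqrt d$. So we keep about $k$ periods and give the rest a constant sign. For $w>0$ define
\[
\Delta_w=\big\{t\in\Z:\ |x_0-z|\le w\text{ and }|x_1-z|\le w\text{ for some }z\in\Z\big\}.
\]
Because $x_0$ and $x_1$ drift apart, the intervals forming this set shrink and then vanish. Put
\[
\Delta=\Delta_{\frac14+\beta},\qquad F=\Delta\setminus\Delta_{\frac14-\beta},\qquad
S(t)=\begin{cases}+1&\text{if }t\in\Delta,\\-1&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{le:delta}
The set $\Delta$ is a union of at most $2k$ disjoint integer intervals contained in $[-dQ,dQ]$, and $|F|\le d^4$. Every matrix $(S(\langle u_i,v_j\rangle))_{ij}$ is the sign of a matrix of rank at most $(d+1)^{4k}$.
\end{lemma}

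We mix two rules for drawing a label. The first provides the margin at every $t$. The second is exact for most $t$, and has a vanishing bias towards the wrong sign elsewhere.

\paragraph{First rule.} Generate $v$ and a bit $Z$ by choosing one line of the table.
\begin{center}
\begin{tabular}{c|l|l}
Probability & Subroutine & $Z=1$ when\\ \hline
$1/8$ & reading at $0$ & $\|y\|\le 1/4$\\
$1/8$ & reading at $1$ & $\|y\|\le 1/4$\\
$1/2$ & reading at $\xi$ uniform on $[0,1]$ & $\|y\|\le 1/4+2\beta$\\
$1/4$ & test for $F$ & the bit is $1$
\end{tabular}
\end{center}
Return the label $+1$ with probability $8Z/11$, and $-1$ otherwise.

\paragraph{Second rule.} Draw $K$ uniformly in $\{0,\dots,L-1\}$, then $\xi$ uniformly in $[2^K,2^{K+1}]$. Take a reading at $\xi$ and return a label of mean
\[
\phi(y)=\begin{cases}+1&\text{if }\|y\|\le\frac14-\frac1L,\\ -1&\text{if }\|y\|\ge\frac14+\frac1L,\\ 0&\text{otherwise.}\end{cases}
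\]

Let $\eta_1(s,v)$ and $\eta_2(s,v)$ be the conditional means of the label under the two rules, with the real oracle.

\begin{proposition}\label{pr:coin}
As $d\to\infty$, uniformly in $(u,v)$ and with $t=\langle u,v\rangle$,
\[
S(t)\,\eta_1(u,v)\ge\tfrac1{11}-o(1)\qquad\text{and}\qquad S(t)\,\eta_2(u,v)\ge-o(1).
\]
For uniform $(u,v)$, we have $\eta_2(u,v)=S(t)$ with probability $1-o(1)$, and $\E S(t)=o(1)$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The rank of the Bayes classifier in~\cite{ACL,CA} may look like a limitation of the analysis. Under LWE, it cannot be replaced by the rank of the underlying real matrix, for any surrogate loss, prior or approximation of the posterior that is computable in polynomial time. Dropping the noise model costs almost nothing statistically, but it raises the number of observations needed by efficient estimators from $m^{1+o(1)}$ to $m^{2-o(1)}$.

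The simulators also give hardness for ordinary classification with a fixed law of the examples. For instance, Proposition~\ref{pr:small} shows that, under $\LWE_0$, quadratic threshold functions with Massart noise cannot be learned in polynomial time to excess risk $1/\mathrm{poly}(d)$, even under the uniform distribution on a grid.

Our lower bounds need a rank that grows with $m$, and a noise level that varies from entry to entry. They do not cover constant rank, noiseless signs or a constant flip probability. With i.i.d.\ sampling, we also do not know whether Theorem~\ref{th:coin} extends beyond $m^{3/2}$ observations, where repeated entries begin to appear in a typical row.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the result in Subsection~\ref{sec:general}}

\begin{proof}[Proof of Proposition~\ref{pr:red}]
An algorithm with feasible \emph{expected} running time also has advantage $d^{-\omega(1)}$. Indeed, for any constant $c$, stopping it at $d^c$ times this bound changes its advantage by at most $2d^{-c}$. This applies to Algorithm~\ref{alg:main}, which receives $m$ and $n$ as advice.

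Let $\mathcal E$ be the event that the algorithm does not stop at step~1. It depends only on the positions. Without replacement it always holds. With i.i.d.\ positions, a union bound gives
\[
\Prob(\mathcal E^c)\le \frac n{m^2}+m\Big(\frac n{m^2}\Big)^{\ell+1}.
\]

Suppose that the oracle is real, and put $u_{i_0}=s$. Condition on positions in $\mathcal E$. By property (a), the vectors $u_i$ and $v_j$ are independent and uniform. Given these vectors, the labels are independent with means $\eta(u_i,v_j)$. This is the law of a sample and a test point from the random instance. So the algorithm returns $1$ with probability at most $\E R(\widehat M)$, or $\E R^{\rm out}(\widehat M)$ when sampling without replacement.

Suppose that the oracle is null. On $\mathcal E$, the label $Y_0$ comes from a run of the simulator on input $1$. By property (b), it is independent of all the $v_j$ and of the training sample, hence of $\widehat M_{X_0}$. Let $\mu_0$ be its mean. The algorithm returns $1$ with probability at least $\Prob(\mathcal E)(1-|\mu_0|)/2$.

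These two probabilities differ by $d^{-\omega(1)}$. Finally, running the simulator once and reporting its label is an algorithm with advantage $|\mu-\mu_0|/2$. Hence $|\mu-\mu_0|=d^{-\omega(1)}$, and the result follows.
\end{proof}

\subsection{Proofs of the results in Subsections~\ref{sec:small} and~\ref{sec:sim1}}

\begin{proof}[Proof of Proposition~\ref{pr:small}]
Since $p$ divides $q$, the vector $c^{-1}a\bmod p$ is uniform, and so is $v$. As $p\le Q/d$, the expected number of trials is at most $(1+p/N)^d\le2$. The labels depend only on $b$, the primes and fresh randomness, which gives (b).

With the real oracle, put $t=\langle s,v\rangle$. Since $a\equiv cv\pmod p$, we have
\[
b\equiv ct+e\pmod p .
\]
Condition on $s$, $v$, $e$ and the primes. By the Chinese remainder theorem, the residues of $c$ modulo the distinct primes are independent, and each is uniform on the nonzero residues. So the groups of labels attached to distinct primes are independent.

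If $\pi\mid t$, then $b\equiv e\pmod\pi$ and all the labels of the group equal $-1$. If $\pi\nmid t$, then $b$ is uniform on the $\pi-1$ residues other than $e$. Exactly $2B$ of these belong to $[-B,B]$. The test is thus passed with probability $\alpha_\pi$, whatever $e$ is, and the labels of the group have law $\nu^{\otimes l_\pi}$.

Given the primes, the labels are therefore independent. Each equals $-1$ with probability $1$ if its prime divides $t$, and with probability $\rho$ otherwise. Averaging over the independent primes gives (a). The function $g$ is explicit, so labels are easy to draw from a given pair $(u,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Take $\ell=\lceil1/\delta\rceil$ in Subsection~\ref{sec:sim1}. The modulus $q$ is odd and polynomial in $d$. For $u\in\{-1,+1\}^d$ and $v\in\mathcal V$, with coordinates $u^a$ and $v^a$,
\[
2\langle u,v\rangle^2-1=\Big(2\sum_a (v^a)^2-1\Big)+4\sum_{a<a'}u^au^{a'}\,v^av^{a'} .
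\]
So $M_{ij}=2\langle u_i,v_j\rangle^2-1$ has rank at most $d^2$. Every inner product $t$ satisfies $|t|\le dQ=2^\ell d^{4\ell+2}$, which gives $1\le|M_{ij}|\le d^C$.

Since $|t|<d^{4\ell+4}$, a nonzero $t$ is divisible by at most $\ell$ of the primes. In that case
\[
g(t)\le\rho+\ell/J\le(1-h)/2 .
\]
Also $g(0)=1$. Hence every instance belongs to $\mathcal P(m,d^2,h)$. As $g$ is even, the law of a label is a fixed function of $M_{ij}$.

Let $T=\langle u_1,v_1\rangle$. It is a sum of $d$ independent uniform variables on $\{-Q,\dots,Q\}$, so its law is symmetric and unimodal. Therefore
\[
d^{-4\ell-3}\le\frac1{2dQ+1}\le\Prob(T=0)\le\frac1N .
\]
In particular $\E g(T)\le\frac12$, so $(1-|\mu|)/2=\E g(T)$. The average Bayes risk is
\[
\E\overline R=\E\big[g(T)\mathbf 1_{T\ne0}\big]=\E g(T)-\Prob(T=0).
\]
For $n\le m^{2-\delta}$, both $n/m^2$ and $m(n/m^2)^{\ell+1}$ are at most $m^{-\delta}$. Propositions~\ref{pr:red} and~\ref{pr:small} now give
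\[
\E\big[R(\widehat M)-\overline R\big]\ge d^{-4\ell-3}-2m^{-\delta}-d^{-\omega(1)}\ge d^{-C}-2m^{-\delta}.
\]
Some instance is at least as hard as the average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:small}]
For the first claim, apply Theorem~\ref{th:small} with $\delta/2$ in place of $\delta$, $n=\lfloor m^{2-\delta/2}\rfloor$ and $d=\lceil m^\tau\rceil$. Choose $\tau>0$ so that $\tau C<\delta/2$ and $\tau(2A+C)<\kappa\delta/2$. The lower bound is of order $m^{-\tau C}$. The supposed upper bound is $O(m^{2A\tau-\kappa\delta/2})$, which is smaller. For the second claim, take $d=\lceil(\log m)^{1/\sigma}\rceil$.
\end{proof}

\subsection{Proofs of the results in Subsections~\ref{sec:coin} and~\ref{sec:sim2}}

\begin{proof}[Proof of Lemma~\ref{le:sub}]
We start with a change of modulus. Let $p\ge2$ and let $c$ be invertible modulo $p$. Get $(a,b)$ from the oracle, with $a\in\{0,\dots,q-1\}^d$. Draw $w$ uniformly in $pa+\{0,\dots,p-1\}^d$ and put $a'=\lfloor w/q\rfloor$, coordinatewise. Then $w$ is uniform on $\{0,\dots,pq-1\}^d$, so $a'$ is uniform on $\Z_p^d$. Lift $c^{-1}a'$ to $v$ and put $y=b/q\bmod1$.

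The vector $v$ is uniform, and it is independent of $y$ under the null oracle. Each coordinate of $w/(pq)$ is within $1/q$ of that of $a/q$ and within $1/p$ of that of $a'/p$. Since $a'\equiv cv\pmod p$, the real oracle gives
\begin{equation}\label{eq:switch}
\Big\|y-\frac{ct}p\Big\|\le\frac{B+d}q+\frac dp .
\end{equation}
To draw $y$ given $(s,v)$, compute $a'=cv\bmod p$, draw $w$ uniformly in $qa'+\{0,\dots,q-1\}^d$, put $a=\lfloor w/p\rfloor$, and draw $e\sim\chi$.

\emph{Reading.} Let $\theta=1-\xi/k\in[\frac12,1]$, and take $p=\lceil N/\theta\rceil\ge N$ and $c=1$. Then $0\le\theta/N-1/p\le N^{-2}$ and $|t|\le dN$. By~\eqref{eq:switch}, $\|y-x_\xi\|\le(B+3d)/N\le\beta$. The expected number of trials is
\[
(p/N)^d\le\big(1+2^{L+1}/k+1/N\big)^d\le e^{\sqrt d}.
\]

\emph{Test.} Draw $p$ uniformly among the primes of $[d^6,2d^6]$, of which there are at least $d^5$. Draw $c$ uniformly in $\Z_p\setminus\{0\}$. The expected number of trials is at most $(1+p/N)^d\le2$, and the error in~\eqref{eq:switch} is at most $2d^{-5}$. Return the bit $1$ when
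\[
\|y-ct'/p\|\le2d^{-5}\quad\text{for some }t'\in F .
\]
This always happens if $t\in F$. If $t\notin F$, it requires $\|c(t-t')/p\|\le4d^{-5}$ for some $t'\in F$. Fix $t'$. As $0<|t-t'|<d^{12}$, at most one of the primes divides $t-t'$, and it is drawn with probability at most $d^{-5}$. For any other prime, $c(t-t')$ is a uniform nonzero residue, so the event has probability at most $8d^{-5}p/(p-1)\le10d^{-5}$. A union bound over $F$ gives $11/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:delta}]
For each $z\in\Z$, the two inequalities defining $\Delta$ describe an interval of values of $t$. These intervals are disjoint because $\frac14+\beta<\frac12$. On any of them, $|x_0|/k=|x_0-x_1|\le\frac12+2\beta$. Hence $|z|\le k-1$ and $|t|\le kN\le dQ$.

If $t\in F$, then $|x_\xi-z|\in(\frac14-\beta,\frac14+\beta]$ for such a $z$ and some $\xi\in\{0,1\}$. For each $z$, this confines $t$ to four intervals of length at most $4\beta N=8B$. So $|F|\le8k(8B+1)\le d^4$.

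Write the nonempty integer intervals forming $\Delta$ as $[a_z,b_z]$. At every integer $t$, the polynomial
\[
-\prod_z(2t-2a_z+1)(2t-2b_z-1)
\]
is nonzero and has sign $S(t)$. Its degree is at most $4k$. Substituting $t=\langle u,v\rangle$ and expanding in monomials of $u$ writes it as a sum of at most $(d+1)^{4k}$ products of a function of $u$ and a function of $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:coin}]
Condition on $s=u$ and on $v$. Recall that the line of the table, $K$ and $\xi$ are independent of $v$.

\emph{First rule, $t\in\Delta$.} For $\xi\in[0,1]$, the point $x_\xi$ lies between $x_0$ and $x_1$, so $\|x_\xi\|\le\frac14+\beta$. The third line then always gives $Z=1$. If $t\in\Delta_{\frac14-\beta}$, so do the first two lines. Otherwise $t\in F$, and so does the fourth. In both cases $\E Z\ge\frac34$.

\emph{First rule, $t\notin\Delta$.} The fourth line contributes $o(1)$ to $\E Z$. If $\|x_0\|$ or $\|x_1\|$ exceeds $\frac14+\beta$, one of the first two lines contributes nothing, and $\E Z\le\frac58+o(1)$.

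Otherwise, $x_0$ and $x_1$ are within $\frac14+\beta$ of two integers at some distance $D\ge1$. The segment between $x_0$ and $x_1$ has length at most $D+\frac12+2\beta$. It contains $D$ disjoint intervals of length $\frac12-6\beta$ on which $\|x_\xi\|>\frac14+3\beta$. So the third line gives $Z=0$ with probability at least
\[
\frac{D(\frac12-6\beta)}{D+\frac12+2\beta}\ge\frac14 .
\]
Again $\E Z\le\frac14+\frac12\cdot\frac34+o(1)=\frac58+o(1)$. Since $\eta_1=\frac{16}{11}\E Z-1$, the first inequality follows.

\emph{Second rule.} Put $\lambda_K=2^K|x_0|/k$. Given $K$, the point $x_\xi$ is uniform on an interval of length $\lambda_K$. Also $|x_\xi-x_0|\le2\lambda_K$ and $|x_1-x_0|\le\lambda_K$. There are three cases.

(i) Suppose $\lambda_K\le\frac1{4L}$. Then $\|y-x_0\|\le\frac1{2L}+\beta$. If $\phi(y)=+1$, then $\|x_0\|\le\frac14-\frac1{2L}+\beta$. Thus $x_0$ and $x_1$ are within $\frac14+\beta$ of the same integer, and $S(t)=+1$. If $\phi(y)=-1$, then $\|x_0\|\ge\frac14+\frac1{2L}-\beta>\frac14+\beta$, and $S(t)=-1$. Hence $S(t)\phi(y)\ge0$.

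(ii) Suppose $\lambda_K\ge L$. Let $\phi^+(x)$ and $\phi^-(x)$ be the maximum and the minimum of $\phi$ on $[x-\beta,x+\beta]$, so that $\phi^-(x_\xi)\le\phi(y)\le\phi^+(x_\xi)$. The function $\phi$ has mean zero and four unit jumps per period, so $|\int_0^1\phi^\pm|\le4\beta$. Averaging these $1$-periodic functions over an interval of length at least $L$ gives
\[
\big|\E[\phi(y)\mid K]\big|\le4\beta+1/L .
\]

(iii) The inequalities $\frac1{4L}<\lambda_K<L$ hold for at most $3+2\log_2L$ values of $K$.

Averaging over $K$ proves the second inequality:
\[
S(t)\,\eta_2(u,v)\ge-4\beta-\frac{4+2\log_2L}{L}=-o(1).
\]

\emph{Typical pairs.} Now let $(u,v)$ be uniform. Then $t$ is uniform modulo $N$, and $\E x_0^2\le d/12$. By Chebyshev's inequality and this uniformity, with probability $1-o(1)$ we have both
\[
|x_0|\le\frac{\sqrt d\,\log d}{4L}\qquad\text{and}\qquad\Big|\,\|x_0\|-\frac14\Big|\ge\frac2L .
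\]
The first condition puts every $K$ in case (i), because $2^L\le\log d$. The second then forces $\phi(y)=\sign(\frac14-\|x_0\|)$, and case (i) shows that this is also $S(t)$. So $\eta_2(u,v)=S(t)$ on this event. Finally $\Prob(\|x_0\|<\frac14)\to\frac12$, which gives $\E S(t)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coin}]
Take $d=\lceil(\log m)^{1/\sigma}\rceil$. Then $m$ is feasible, and so is $e^{\sqrt d}$. Use the first rule with probability $\epsilon$ and the second otherwise. By Lemmas~\ref{le:sub} and~\ref{le:delta}, this is a $1$-simulator for
\[
\eta=\epsilon\,\eta_1+(1-\epsilon)\,\eta_2 .
\]
Proposition~\ref{pr:coin} gives $S\eta\ge\epsilon/11-o(1)\ge\epsilon/12$ at every pair. By Lemma~\ref{le:delta}, every instance belongs to $\mathcal P(m,r,\epsilon/12)$ with $r=(d+1)^{4k}$. Here $\log r$ is of order $\sqrt d\log^3d=(\log m)^{\frac1{2\sigma}+o(1)}$.

Since $S\eta_1\ge0$, the Bayes risk of an instance satisfies
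\[
\overline R=\frac1{2m^2}\sum_{i,j}(1-S\eta)(u_i,v_j)\le\frac\epsilon2+\frac1{2m^2}\sum_{i,j}(1-S\eta_2)(u_i,v_j).
\]
The last term is nonnegative and has expectation $o(1)$. By Markov's inequality, $\overline R\le\epsilon$ with probability $1-o(1)$.

Proposition~\ref{pr:coin} also gives $\E\eta_2=o(1)$, so $|\mu|\le\epsilon+o(1)$. Apply Proposition~\ref{pr:red} with $\ell=1$. In the i.i.d.\ case, the error terms $n/m^2$ and $n^2/m^3$ tend to zero. In both sampling schemes, the average risk is thus at least $\frac12-\frac\epsilon2-o(1)$. Discarding the instances with $\overline R>\epsilon$ changes this average by $o(1)$. Some remaining instance therefore has expected risk at least $\frac12-\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:coin}]
Apply Theorem~\ref{th:coin} with $\epsilon=1/(4A+4)$, $h=\epsilon/12$ and $n=\lfloor m^{5/4}\rfloor$. Then $\E R(\widehat M)-A\overline R\ge\frac14$, while the supposed remainder is $m^{-\kappa/4+o(1)}$.
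\end{proof}

\end{document}
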